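# Non-convergence theorems for the single projection method with memoryless line-search rules

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we ask whether a line search can free the single projection method for variational inequalities from the constants of the problem. We allow every deterministic rule that selects the step from a fixed interval $(0,\gamma]$ by using the norms and inner products of the operator values on the current search segment, with no memory and no iteration counter. We prove that each such rule fails on an unconstrained, strongly pseudo-monotone, Lipschitz continuous problem in $\mathbb R^4$, even if a Lipschitz constant is supplied to it. In an infinite-dimensional Hilbert space, each such rule also fails for a strongly monotone operator with modulus of continuity $O(r^{1/3})$. In contrast, a convergent rule exists for Lipschitz operators whose modulus of strong pseudo-monotonicity is known. One also exists for operators that are strongly monotone on the whole space with modulus of continuity $o(r^{1/3})$.

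**Keywords** Counterexample · Hilbert space · Line-search rule · Projection method · Strongly pseudo-monotone operator

**Mathematics Subject Classification (2010)** 47H05 · 47J20 · 47J25 · 65K15

## 1 Introduction

Let $\mathscr C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $\mathscr A:\mathcal H\to\mathcal H$. We consider the variational inequality problem of finding $p\in\mathscr C$ with

$$\langle \mathscr Ap,x-p\rangle\ge0,\quad\forall x\in\mathscr C,\tag{1}$$

and write $Sol(\mathscr C,\mathscr A)$ for its solution set.

Problem (1) is a common model for optimization, complementarity and equilibrium problems. The simplest scheme for it is the gradient projection method, or single projection method,

$$x_{n+1}=P_{\mathscr C}(x_n-\tau_n\mathscr Ax_n).\tag{2}$$

For an $\eta$-strongly pseudo-monotone and $L$-Lipschitz continuous operator, Khanh and Vuong [1] proved that (2) converges linearly if the steps stay in a compact subinterval of $(0,2\eta/L^2)$. They also proved strong convergence for non-summable steps decreasing to zero. The first choice needs the constants, and the second does not adapt to the operator.

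The usual remedy is a line search. Khobotov [2] and Iusem [3] combined line searches with the extragradient method of Korpelevich [4], and Tseng [5] did the same for his splitting method. These methods need no constants, but they add a correction step to (2).

For special operators the correction can be avoided. Bello Cruz and Nghia [6] treated gradients of convex functions. Fukushima [7] treated smooth strongly monotone operators by a line search on a gap function; see [8] for a recent development. On the other hand, Johnstone and Eckstein [9] remarked that no backtracking version of the forward–backward method was known for general cocoercive operators.

Recently, Xie, Wu and Liu [10] gave a line-search method with two projections for uniformly continuous, sequentially weakly continuous, pseudo-monotone operators. To obtain a linear rate, they returned to (2) in the following form [10, Algorithm 4].

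---

**Algorithm 1** Single projection method of Xie, Wu and Liu

**Initialization:** Choose $\gamma>0$, $l\in(0,1)$, $0<\mu<\min\{1/\sqrt2,\,2l\eta/L\}$ and $x_1\in\mathscr C$.

**Iterative step:** Perform (2), where $\tau_n$ is the largest $\tau\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $y=P_{\mathscr C}(x_n-\tau\mathscr Ax_n)$ satisfies

$$\tau\|\mathscr Ax_n-\mathscr Ay\|\le\mu\|x_n-y\|.\tag{3}$$

---

By [10, Theorem 2], Algorithm 1 converges Q-linearly when $\mathscr A$ is $\eta$-strongly pseudo-monotone and $L$-Lipschitz continuous. Two benefits of the line search are lost here: the parameter $\mu$ depends on $\eta/L$, and non-Lipschitz operators are excluded. A plane rotation shows that test (3) needs some restriction on $\mu$, but it does not rule out a better test (Example 1). It is therefore natural to ask whether any line-search rule can restore these benefits.

Motivated by this question, we study all memoryless rules at once. Such a rule may inspect the whole search segment and may use the observed norms and inner products in any way (Definition 1). We obtain the following results.

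1. Every memoryless rule fails for some strongly pseudo-monotone $L$-Lipschitz operator on $\mathbb R^4$, even if the rule depends on $L$ (Theorem 1).
2. In an infinite-dimensional space, every memoryless rule fails for some strongly monotone, sequentially weakly continuous operator with modulus of continuity $O(r^{1/3})$ (Theorem 2).
3. The first statement becomes false if the rule knows $\eta$, or if strong monotonicity is required. The second becomes false if $O(r^{1/3})$ is replaced by $o(r^{1/3})$ (Theorem 3).

Thus the dependence on $L$ can be removed from the rule in [10, Theorem 2], but no memoryless rule removes the dependence on $\eta$.

Prescribing a cycle and then interpolating an operator through it is a known way to refute a given method; see Goujaud, Dieuleveut and Taylor [11], and Diao [12] for orbits satisfying Wolfe conditions. Our task differs in that the data on the search segment must be fixed before the step is known. The same data must then be realized exactly, along a whole orbit, for every possible step. We know of no published result that excludes all rules in this way.

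## 2 Preliminaries

This section collects the definitions and the extension results that we need. Let $\eta>0$. An operator $\mathscr A$ is called

(a) $\eta$-strongly monotone if $\langle\mathscr Ax-\mathscr Ay,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$;

(b) $\eta$-strongly pseudo-monotone if $\langle\mathscr Ax,y-x\rangle\ge0$ implies $\langle\mathscr Ay,y-x\rangle\ge\eta\|x-y\|^2$.

In both cases (1) has at most one solution. The modulus of continuity of $\mathscr A$ is

$$\omega(r):=\sup\{\|\mathscr Ax-\mathscr Ay\|:\|x-y\|\le r\}.$$

Statements on its order refer to $r\to0$. We write $t_+=\max\{t,0\}$.

Our counterexamples have $\mathscr C=\mathcal H$, so it suffices to describe how a rule acts in that case.

**Definition 1** Let $\gamma>0$. The *profile* of $\mathscr A$ at $x$ is the function

$$K_x(t,t'):=\langle\mathscr A(x-t\mathscr Ax),\mathscr A(x-t'\mathscr Ax)\rangle,\qquad t,t'\in[0,\gamma].$$

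A *memoryless rule* is a map $\Phi$ from some set of functions on $[0,\gamma]^2$ into $(0,\gamma]$. It is used in (2) by setting $\tau_n=\Phi(K_{x_n})$. The rule *fails* for $\mathscr A$ if, from some starting point, it is undefined at an iterate that is not a solution, or it produces an infinite sequence with no subsequence converging weakly to a solution.

**Remark 1** Differences of trial points are known multiples of $\mathscr Ax$. Hence $K_x$ determines all norms and inner products formed from these differences and from the operator values at the trial points. In particular, Definition 1 contains (3), the Armijo-type rules of [2, 3, 5], and exact minimization of the residual over the search segment. No continuity or computability of $\Phi$ is required.

**Lemma 1** ([13]) *The projection $P_{\mathscr C}$ is nonexpansive. Moreover, $z=P_{\mathscr C}x$ if and only if $z\in\mathscr C$ and $x-z$ belongs to*

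$$N_{\mathscr C}(z):=\{v:\langle v,y-z\rangle\le0,\ \forall y\in\mathscr C\}.$$

**Lemma 2** (Kirszbraun [14]) *A Lipschitz map from a subset of $\mathbb R^d$ into $\mathbb R^d$ extends to $\mathbb R^d$ with the same Lipschitz constant.*

The next lemma is obtained by the extension method of Minty [15]. We include the argument.

**Lemma 3** *Let $Q\subset\mathcal H$ be nonempty, compact and convex, and let $\kappa>0$. Suppose that a family of pairs $(y_i,u_i)\in\mathcal H\times Q$ satisfies*

$$\kappa\|u_i-u_j\|^4\le\langle u_i-u_j,y_i-y_j\rangle,\quad\forall i,j.\tag{4}$$

*Then there is $\mathscr B:\mathcal H\to Q$ with $\mathscr By_i=u_i$ whose graph satisfies (4). This operator is monotone and $\frac13$-Hölder continuous, and $x_n\rightharpoonup x$ implies $\mathscr Bx_n\to\mathscr Bx$.*

*Proof* By Zorn's lemma, it suffices to add a pair with a prescribed first entry $y$. So we need $u\in Q$ at which all the continuous convex functions

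$$f_i(u)=\kappa\|u_i-u\|^4-\langle u_i-u,y_i-y\rangle$$

are nonpositive. By compactness we may assume that the family is finite. By the minimax theorem, it is then enough to find, for each probability vector $(\alpha_i)$, a point $u\in Q$ with $\sum_i\alpha_if_i(u)\le0$.

Take $u=\sum_i\alpha_iu_i$ and $v_i=u_i-u$. Since $\sum_i\alpha_iv_i=0$, we have

$$\sum_{i,j}\alpha_i\alpha_j\|v_i-v_j\|^4=\sum_{i,j}\alpha_i\alpha_j\big[(\|v_i\|^2+\|v_j\|^2)^2+4\langle v_i,v_j\rangle^2\big]\ge2\sum_i\alpha_i\|v_i\|^4$$

and

$$\sum_{i,j}\alpha_i\alpha_j\langle v_i-v_j,y_i-y_j\rangle=2\sum_i\alpha_i\langle v_i,y_i-y\rangle.$$

Together with (4), these give $\sum_i\alpha_if_i(u)\le0$.

Monotonicity and Hölder continuity follow from (4). If $x_n\rightharpoonup x$, then $\langle\mathscr Bx_n-\mathscr Bx,x_n-x\rangle\to0$ because $Q$ is compact. Hence $\mathscr Bx_n\to\mathscr Bx$ by (4). □

## 3 Main results

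### 3.1 Strongly pseudo-monotone Lipschitz operators

**Theorem 1** *There is an absolute constant $c_0>0$ with the following property. Given $\gamma,L>0$, there is a function $K$ on $[0,\gamma]^2$, with $K(t,t)=1$, such that for every $s\in(0,\gamma]$ one can find $\mathscr A:\mathbb R^4\to\mathbb R^4$ and $x_1\ne0$ satisfying:*

(i) *$\mathscr A$ is $L$-Lipschitz continuous and $\eta$-strongly pseudo-monotone with $\eta=c_0s\min\{L^2,\gamma^{-2}\}$, and $Sol(\mathbb R^4,\mathscr A)=\{0\}$;*

(ii) *the sequence $x_{n+1}=x_n-s\mathscr Ax_n$ has $K_{x_n}=K$ and $\|x_n\|=\|x_1\|$ for all $n$.*

*Consequently, every memoryless rule, including one that depends on $L$, fails for some strongly pseudo-monotone $L$-Lipschitz operator on $\mathbb R^4$.*

*Proof* For the last assertion take $s=\Phi(K)$. If $\Phi(K)$ is undefined, any $s$ will do.

It suffices to prove (i) and (ii), with $\eta=s/8$, for one pair $(\gamma_0,L_0)$. Indeed, let $\kappa=\min\{\gamma_0/\gamma,L/L_0\}$, and let $\mathscr A$ be the operator constructed for the step $\kappa s$. Then $x\mapsto\mathscr A(\kappa x)$ is $L$-Lipschitz and $\kappa^2s/8$-strongly pseudo-monotone. The points $x_n/\kappa$ form its orbit with step $s$, and their profile is $K(\kappa t,\kappa t')$.

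We take $\gamma=\gamma_0=\varepsilon^2$, where $\varepsilon>0$ is a sufficiently small absolute constant. The constants in $O(\cdot)$ are absolute; in particular, they do not depend on $\varepsilon$, $s$ or $t$. Put

$$\zeta(t)=1-\varepsilon t-\mathrm it,\qquad K(t,t')=\frac{\operatorname{Re}\big(\zeta(t)\overline{\zeta(t')}\big)}{|\zeta(t)|\,|\zeta(t')|}.$$

Now fix $s\in(0,\gamma]$ and write $\zeta(s)=(1-cs)e^{-\mathrm i\theta_0}$ in polar form. Then $\theta_0=s+O(s^2)$ and $c=\varepsilon+O(s)$, so that $\varepsilon/2\le c\le2\varepsilon$. Let

$$N=\lfloor2\pi/\theta_0\rfloor,\qquad\theta_1=2\pi/N=s+O(s^2).$$

For an angle $\theta_j$ we write $\lambda_j=(1-e^{-\mathrm i\theta_j})/s$ and $\xi_j=|\lambda_j|$. Choose $\theta_2\in(0,\pi)$ so that $\xi_1^2+\xi_2^2=2\xi_0^2$. With $q(t):=t(t-s)$, we have for $j=0,1,2$

$$\xi_j=1+O(s),\quad\operatorname{Re}\lambda_j=\frac{s\xi_j^2}{2},\quad\frac1{\lambda_j}=s-\frac{\lambda_j}{\xi_j^2},\quad\Big|\frac1{\lambda_j}-t\Big|^2=\frac1{\xi_j^2}+q(t).\tag{5}$$

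Identify $\mathbb R^4$ with $\mathbb C^2$, and set

$$U=\operatorname{diag}(e^{-\mathrm i\theta_1},e^{-\mathrm i\theta_2}),\qquad\Lambda=\frac{I-U}{s}=\operatorname{diag}(\lambda_1,\lambda_2),\qquad a=\frac{(1,1)}{\sqrt2}.$$

For $k\in\mathbb Z$ and $t\in[0,\gamma]$ define

$$y_k(t)=U^k(\Lambda^{-1}a-ta),\qquad v_k(t)=U^k\big((1-ct)a-(1-cs)t\Lambda a\big).$$

Then $y_k(t)=y_k(0)-tv_k(0)$ and $y_k(s)=y_{k+1}(0)$. By (5),

$$\|y_k(t)\|^2=R^2+q(t),\qquad R^2:=\tfrac12(\xi_1^{-2}+\xi_2^{-2})=1+O(s).\tag{6}$$

The rest of the proof consists of four claims.

**Claim 1.** $\langle v_k(t),v_k(t')\rangle=\operatorname{Re}\big(\zeta(t)\overline{\zeta(t')}\big)$.

The function $\zeta$ is affine, with $\zeta(0)=1$ and $\zeta(s)=(1-cs)(1-s\lambda_0)$. Hence

$$\zeta(t)=1-ct-(1-cs)t\lambda_0.$$

By the choice of $\theta_2$, we have $\|\Lambda a\|=\xi_0$ and $\langle\Lambda a,a\rangle=s\xi_0^2/2=\operatorname{Re}\lambda_0$. So the pairs $(a,\Lambda a)$ and $(1,\lambda_0)$ have the same real Gram matrix. Since $U$ is an isometry, the claim follows.

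**Claim 2.** Put

$$D(t)=1-ct+(1-cs)\xi_0^2q(t),\qquad\beta=\frac{1+\xi_0^2q}{D},\qquad\phi=\frac{c\,\xi_0^2q}{D},\qquad e_j=\phi\,\frac{\lambda_j^2(\xi_j^{-2}-\xi_0^{-2})}{1-t\lambda_j}.$$

Then

$$\beta(t)v_k(t)=\big(\Lambda+\phi(t)I+\operatorname{diag}(e_1(t),e_2(t))\big)y_k(t).\tag{7}$$

Note first that $D=1+O(t)$ and $D'=O(1)$, so these functions are well defined. Substitution gives

$$\beta(1-ct)=1-\phi\,(t-s),\qquad\beta(1-cs)t=t+\phi/\xi_0^2.$$

On the other hand, (5) gives

$$(\lambda_j+\phi)(\lambda_j^{-1}-t)=1-\phi\,(t-s)-(t+\phi/\xi_j^2)\lambda_j.$$

Therefore

$$\beta\big(1-ct-(1-cs)t\lambda_j\big)=(\lambda_j+\phi)(\lambda_j^{-1}-t)+\phi\lambda_j(\xi_j^{-2}-\xi_0^{-2})=(\lambda_j+\phi+e_j)(\lambda_j^{-1}-t).$$

This is the $j$th coordinate of (7), up to the factor $e^{-\mathrm ik\theta_j}/\sqrt2$.

**Claim 3.** There is an $s/4$-strongly monotone, $O(1)$-Lipschitz operator $\mathscr B$ on $\mathbb R^4$ with $\mathscr B0=0$ and $\mathscr By_k(t)=\beta(t)v_k(t)$ for all $k,t$.

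On $[s,\gamma]$ the function $q$ is increasing and $0\le q/q'\le t$. Hence, on this interval,

$$\frac{d\phi}{dq}=\frac{c\,\xi_0^2}{D}\Big(1-\frac{q}{q'}\frac{D'}{D}\Big)=c\,\xi_0^2(1+O(\gamma)).$$

Define a continuous function $\Psi:\mathbb R\to\mathbb R$ by

$$\Psi(q(t))=\phi(t)\quad(s\le t\le\gamma),\qquad\Psi(u)=c\,\xi_0^2u\quad(-s^2/4\le u\le0),$$

and let $\Psi$ be constant on the two remaining half-lines. It is nondecreasing, $O(1)$-Lipschitz and of size $O(1)$. Put $G(z)=\Psi(\|z\|^2-R^2)z$. The scalar factor is constant for $\|z\|\ge2$, so $G$ is $O(1)$-Lipschitz. Moreover, $G-(\min\Psi)I$ is the gradient of a convex radial function. Thus

$$\langle Gz-Gz',z-z'\rangle\ge-\tfrac14c\,\xi_0^2s^2\|z-z'\|^2.\tag{8}$$

The remainder in (7) is described by $r_j:=e_j+\phi-\Psi\circ q$. We have $r_j=qg_j$, where

$$g_j(t)=\frac{c\,\xi_0^2}{D(t)}\cdot\frac{\lambda_j^2(\xi_j^{-2}-\xi_0^{-2})}{1-t\lambda_j}+\begin{cases}c\,\xi_0^2\big(D(t)^{-1}-1\big),&0\le t<s,\\0,&s\le t\le\gamma.\end{cases}$$

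Since $\xi_j^{-2}-\xi_0^{-2}=O(s)$, on each of the two intervals

$$|g_j(t)|+t|g_j'(t)|=O(\varepsilon s).\tag{9}$$

We show that, for all $k,k'$ and $t\le t'$,

$$|r_j(t)-r_j(t')|\le O(\varepsilon s)\,\|y_k(t)-y_{k'}(t')\|.\tag{10}$$

*Case 1* Suppose that $t'\ge s$. By (9), $|dr_j/dq|=O(\varepsilon s)$ on $[s,\gamma]$, and $|r_j|\le O(\varepsilon s)|q|$ everywhere. We use the first bound if $t\ge s$, and the second if $t<s$, in which case $q(t)\le0\le q(t')$. In both situations,

$$|r_j(t)-r_j(t')|\le O(\varepsilon s)\,|q(t)-q(t')|.$$

By (6), $|q(t)-q(t')|\le4\|y_k(t)-y_{k'}(t')\|$, which gives (10).

*Case 2* Suppose that $t'<s$. Since $\theta_1=2\pi/N$, the first coordinates of the points $y_k(t)$, $0\le t\le s$, trace the sides of a regular $N$-gon. As $r_j(0)=r_j(s)=0$, we may regard $r_j$ as a continuous function on this polygon. By (9), its derivative with respect to arc length is $O(\varepsilon s^2)$. On a regular polygon, the shorter arc between two points is at most an absolute multiple of the chord. Hence (10) holds again.

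Now set $E(0)=0$ and $E(y_k(t))=\operatorname{diag}(r_1(t),r_2(t))\,y_k(t)$. By (9) and (10), $E$ is well defined and $O(\varepsilon s)$-Lipschitz. Extend it to $\mathbb R^4$ by Lemma 2, and let

$$\mathscr B=\Lambda+G+E.$$

This operator is $O(1)$-Lipschitz, and it has the required values by (7). By (5) and (8), its modulus of strong monotonicity is at least $\frac s2(1+O(s))-O(\varepsilon s)$. This exceeds $s/4$ when $\varepsilon$ is small.

**Claim 4.** The operator

$$\mathscr Az=\frac{\mathscr Bz}{\min\{2,\max\{1/2,\|\mathscr Bz\|\}\}}$$

has the required properties.

It is the composition of $\mathscr B$ with a $2$-Lipschitz map, so it has an absolute Lipschitz constant $L_0$. Also $\mathscr A0=0$. If $\langle\mathscr Ax,y-x\rangle\ge0$, then $\langle\mathscr Bx,y-x\rangle\ge0$, and therefore

$$\langle\mathscr Ay,y-x\rangle\ge\tfrac12\langle\mathscr By,y-x\rangle\ge\tfrac s8\|y-x\|^2.$$

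Finally, $\|\mathscr By_k(t)\|=\beta(t)|\zeta(t)|=1+O(\gamma)$, so $\mathscr Ay_k(t)=v_k(t)/|\zeta(t)|$. Put $x_n=y_n(0)$. Then $x_n-t\mathscr Ax_n=y_n(t)$, and in particular $x_n-s\mathscr Ax_n=x_{n+1}$. We have $K_{x_n}=K$ by Claim 1 and $\|x_n\|=R$ by (6). □

**Remark 2**

1. Theorem 1 is quantitative. Let $\gamma\le1/L$. A rule that succeeds for all $\eta$-strongly pseudo-monotone $L$-Lipschitz operators on $\mathbb R^4$ must satisfy $\Phi(K)<\eta/(c_0L^2)$, although $K$ does not depend on $\eta$. This is the order of the constant step in [1].
2. The iteration counter has to be excluded from Definition 1, since the diminishing steps of [1] converge for every operator in Theorem 1.

### 3.2 Strongly monotone non-Lipschitz operators

The previous construction kept $\|\mathscr A\|$ constant on the search segments by a rescaling that need not preserve monotonicity. For monotone operators we use translates of an indicator function instead.

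Fix an integer $N\ge2$. Let $X$ be the Hilbert space of locally square integrable real functions with $f(\cdot+N)=-f$, where $\langle f,g\rangle=\int_0^Nfg$. Let $V$ be the subspace of functions that are constant on each interval $[k,k+1)$, $k\in\mathbb Z$.

For an integer $1\le d\le N/2$ and $b\in\mathbb R$, let $w_d(b)\in X$ agree on $[b,b+N)$ with the indicator of $[b,b+d)$. Put $\bar w_d=P_Vw_d$ and $\delta(b,b')=\operatorname{dist}(b-b',2N\mathbb Z)$. For $k\in\mathbb Z$ and $t\ge0$, define

$$y_d(k,t)=\frac12\sum_{j=k}^{k+N-1}w_d(j)-t\,w_d(k)\in V.$$

Since $w_d(b+N)=-w_d(b)$, we have $y_d(k,1)=y_d(k+1,0)$. The segments with $0\le t\le1$ thus form a closed polygon

$$z_d(b):=y_d(\lfloor b\rfloor,b-\lfloor b\rfloor).$$

**Lemma 4** *The following statements hold.*

(a) *$\langle w_d(b),w_d(b')\rangle$ is $1$-Lipschitz in each variable, and equals $d-|b-b'|$ when $|b-b'|\le d$. In particular, $\|w_d(b)-w_d(b')\|^2\le2\delta(b,b')$.*

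(b) *There are $c,C>0$, depending only on $N$, with $c\,\delta(b,b')\le\|\bar w_d(b)-\bar w_d(b')\|\le C\delta(b,b')$.*

(c) *If $t,t'\in[0,d]$, $b=k+t$ and $b'=k'+t'$, then*

$$\langle w_d(b)-w_d(b'),y_d(k,t)-y_d(k',t')\rangle\ge\tfrac12\|\bar w_d(b)-\bar w_d(b')\|^2.$$

*Proof* We omit the index $d$.

(a) For $\sigma=b'-b\in[0,N]$, the inner product equals $(d-\sigma)_+-(d+\sigma-N)_+$. It changes sign when $\sigma$ is increased by $N$. Since $2d\le N$, the assertions follow.

(b) We have $\bar w(k+t)=(1-t)w(k)+tw(k+1)$ for $0\le t\le1$. The positive part of $\bar w(b)$ consists of the cell averages of the indicator of $[b,b+d)+2N\mathbb Z$, and these determine $b$ modulo $2N$. So $\bar w$ is an injective closed curve with finitely many affine pieces. Such a curve is bi-Lipschitz.

(c) Observe that

$$y(k,t)-z(b)=\int_k^b\big(w(\lfloor r\rfloor)-w(k)\big)\,dr.$$

For each integer $j\in[k,b]$, part (a) gives

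$$\langle w(b),w(j)-w(k)\rangle=j-k\ge\langle w(b'),w(j)-w(k)\rangle.$$

Hence $\langle w(b)-w(b'),y(k,t)-z(b)\rangle\ge0$, and the same holds with the two points interchanged. The left side of (c) is therefore at least $\langle\bar w(b)-\bar w(b'),z(b)-z(b')\rangle$.

Let $Uf=f(\cdot-1)$. Then $(I-U)z(b)=\bar w(b)$. Since $U$ is an isometry, $\langle(I-U)f,f\rangle=\frac12\|(I-U)f\|^2$. Taking $f=z(b)-z(b')$ proves (c). □

Lemma 4(c) gives monotonicity, but its left side vanishes at distinct points with $b=b'$. In the next proof we remove this degeneracy by adding a short window with a small weight. A change of speed in the long windows then keeps the profile exact.

**Theorem 2** *Let $\mathcal H$ be infinite-dimensional, let $\gamma>0$, and put*

$$K(t,t')=1-\frac{|t-t'|}{4\gamma}.$$

*For every $s\in(0,\gamma]$ there is a strongly monotone, sequentially weakly continuous operator $\mathscr A:\mathcal H\to\mathcal H$ with $\omega(r)=O(r^{1/3})$, and a periodic sequence $x_{n+1}=x_n-s\mathscr Ax_n$ with $K_{x_n}=K$ for all $n$. The constants of $\mathscr A$ may depend on $s$ and $\gamma$. Consequently, every memoryless rule fails for some operator of this class.*

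*Proof* The last assertion follows as in Theorem 1, because the orbit is finite and $\|\mathscr Ax_n\|=1$.

Put $T=\gamma/s\ge1$. It suffices to realize the profile $4T-|t-t'|$ on $[0,T]^2$ with step $1$. The operator $x\mapsto\alpha\mathscr A(x/(\alpha s))$ with $\alpha=(4T)^{-1/2}$ then has the stated properties.

Let $m=\lfloor4T\rfloor\ge3T$ and $N=2m+2$. We use the windows $d\in\{1,m,m+1\}$. Let $\Gamma$ be the set $(\mathbb Z/2N\mathbb Z)\times[0,T]$, with $(k,1)$ and $(k+1,0)$ identified. For $\pi=(k,t)$ and $\pi'=(k',t')$ in $\Gamma$, write

$$b=k+t,\qquad h=(t-1)_+,\qquad\delta=\delta(b,b'),\qquad D=\delta+|h-h'|.$$

Then $D$ is a metric, and $(\Gamma,D)$ is compact. If $h,h'>0$ and $k\ne k'$, then $D\ge\delta(b-h,b'-h')\ge1$. It follows that the maps

$$\pi\mapsto h\,w_d(k),\qquad\pi\mapsto y_d(\pi)=z_d(b-h)-h\,w_d(k)$$

are Lipschitz with respect to $D$.

Let $0<\epsilon<1/2$ and $\tilde b=b+\frac{\epsilon}{1-\epsilon}h$. Below, $c$ and $C$ denote positive constants that depend only on $T$ and may change from line to line.

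**Claim 1.** For $d\in\{m,m+1\}$,

$$S_d:=\langle w_d(\tilde b)-w_d(\tilde b'),y_d(\pi)-y_d(\pi')\rangle\ge c\delta^2-C\epsilon^2D^2.$$

Put $\tilde t=\tilde b-k\le2T\le d$. Then

$$y_d(k,t)=y_d(k,\tilde t)+\tfrac{\epsilon}{1-\epsilon}h\,w_d(k),$$

and the last term belongs to $V$. With $\Delta=\|\bar w_d(\tilde b)-\bar w_d(\tilde b')\|$, Lemma 4(c) gives

$$S_d\ge\tfrac12\Delta^2-C\epsilon\Delta D\ge\tfrac14\Delta^2-C\epsilon^2D^2.$$

The claim follows from Lemma 4(b), since $\delta\le\delta(\tilde b,\tilde b')+2\epsilon D$.

**Claim 2.** We have

$$S_1:=\langle w_1(b-h)-w_1(b'-h'),y_1(\pi)-y_1(\pi')\rangle\ge cD^2-C\delta^2.$$

Since $y_1$ takes values in $V$, we may replace $w_1$ by $\bar w_1$. Both factors are then differences of Lipschitz maps on $\Gamma$.

*Case 1* Suppose that $\delta=0$ and $\pi\ne\pi'$. By symmetry and translation we may take $\pi=(0,t'+j)$ and $\pi'=(j,t')$, with an integer $1\le j\le T$. The vectors $e_i=w_1(i)$, $0\le i\le j+1$, are orthonormal. With $\sigma=\min\{t',1\}$,

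$$S_1=\Big\langle e_1-(1-\sigma)e_j-\sigma e_{j+1},\ \sum_{i=0}^{j-1}e_i-(t'+j)e_0+t'e_j\Big\rangle.$$

If $j=1$, then $D=\sigma$ and $S_1=\sigma t'\ge D^2$. If $j\ge2$, then $D\le T$ and $S_1=1-\sigma(1-\sigma)\ge3/4$. In both cases $S_1\ge3D^2/(4T^2)$.

*Case 2* In general, we may assume that $b'\equiv b+\delta\pmod{2N}$. If $h'>\delta$, let $\pi''=(k',t'-\delta)$. Otherwise let $\pi''=(\lfloor b\rfloor,b-\lfloor b\rfloor)$. Then $D(\pi',\pi'')\le2\delta$, and the bound of Case 1 holds for $\pi,\pi''$. Replacing $\pi'$ by $\pi''$ changes $S_1$ by at most $C\delta D$. Also $D(\pi,\pi'')^2\ge D^2-4\delta D$. Thus $S_1\ge cD^2-C\delta D$, and Young's inequality proves the claim.

**Claim 3.** For small $\epsilon$, the three windows can be combined into strongly monotone data with the exact profile.

Define $\vartheta$ by

$$\epsilon+(1-\epsilon)(m+\vartheta)=4T.$$

As $\epsilon\downarrow0$, the number $m+\vartheta$ decreases to $4T\in[m,m+1)$. Hence $\vartheta\in[0,1]$ for small $\epsilon$. Take the weights $p_1=\epsilon$, $p_m=(1-\epsilon)(1-\vartheta)$ and $p_{m+1}=(1-\epsilon)\vartheta$. Define $Y,W:\Gamma\to X^3$ by

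$$Y=\big(\sqrt{p_1}\,y_1,\ \sqrt{p_m}\,y_m,\ \sqrt{p_{m+1}}\,y_{m+1}\big),$$

$$W=\big(\sqrt{p_1}\,w_1(b-h),\ \sqrt{p_m}\,w_m(\tilde b),\ \sqrt{p_{m+1}}\,w_{m+1}(\tilde b)\big).$$

Then

$$Y(k,t)=Y(k,0)-tW(k,0),\qquad Y(k,1)=Y(k+1,0).\tag{11}$$

Both $t-h\in[0,1]$ and $\tilde t\in[0,m]$ are nondecreasing in $t$, and $\epsilon(t-h)+(1-\epsilon)\tilde t=t$. Therefore Lemma 4(a) gives

$$\langle W(k,t),W(k,t')\rangle=4T-|t-t'|.\tag{12}$$

By Claims 1 and 2, we can fix $\epsilon$ so small that

$$\langle W(\pi)-W(\pi'),Y(\pi)-Y(\pi')\rangle\ge\epsilon(cD^2-C\delta^2)+(1-\epsilon)(c\delta^2-C\epsilon^2D^2)\ge\tfrac12c\,\epsilon D^2.\tag{13}$$

Since $\|Y(\pi)-Y(\pi')\|\le CD$, this proves the claim.

**Claim 4.** The data extend to an operator with the required properties.

Embed the separable space $X^3$ in $\mathcal H$ by a linear isometry. By Lemma 4(a), $\|W(\pi)-W(\pi')\|\le C\sqrt D$, and $D$ is bounded. Hence (13) shows that, for sufficiently small $\eta,\kappa>0$, the pairs

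$$\big(Y(\pi),\,W(\pi)-\eta Y(\pi)\big),\qquad\pi\in\Gamma,$$

satisfy (4). Their second entries form a compact set, whose closed convex hull is also compact.

Let $\mathscr B$ be given by Lemma 3, and set $\mathscr A=\eta I+\mathscr B$. This operator is $\eta$-strongly monotone and sequentially weakly continuous, and $\omega(r)\le\eta r+(r/\kappa)^{1/3}$. Moreover, $\mathscr AY=W$. By (11) and (12), the $2N$-periodic sequence $x_n=Y(n,0)$ is an orbit with step $1$ and the required profile. □

### 3.3 Sharpness and convergence rate

We now show where the two obstructions end. For $x\in\mathscr C$ and $\tau>0$, write

$$y_\tau=P_{\mathscr C}(x-\tau\mathscr Ax),\qquad g_\tau=\frac{x-y_\tau}{\tau},\qquad d_\tau=\mathscr Ax-\mathscr Ay_\tau.$$

---

**Algorithm 2**

**Initialization:** Choose $\gamma>0$, $l\in(0,1)$, $x_1\in\mathscr C$ and one of the tests

$$\tau\|d_\tau\|^2\le\eta\|x-y_\tau\|^2,\tag{14}$$

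$$\|d_\tau\|^2\le\langle d_\tau,g_\tau\rangle+\|g_{l\tau}\|^2-\|g_\tau\|^2.\tag{15}$$

**Step 1.** Set $x=x_n$. If $g_\gamma=0$, stop; $x_n$ is a solution.

**Step 2.** Let $m_n$ be the least integer $m\ge0$ for which $\tau=\gamma l^m$ passes the chosen test. Put $\tau_n=\gamma l^{m_n}$ and $x_{n+1}=y_{\tau_n}$. Increase $n$ by one and go to Step 1.

---

For $\mathscr C=\mathcal H$, both versions are memoryless rules. Test (14) uses $\eta$ but not $L$, and test (15) uses neither.

**Theorem 3** *Let $p\in Sol(\mathscr C,\mathscr A)$, and suppose that Algorithm 2 does not stop in Step 1.*

(i) *Let $\mathscr A$ be $\eta$-strongly pseudo-monotone and $L$-Lipschitz on $\mathscr C$, and use (14). Then $\tau_n\ge\tau_*:=\min\{\gamma,l\eta/L^2\}$, and*

$$(1+\eta\tau_*)\|x_{n+1}-p\|^2\le\|x_n-p\|^2.$$

(ii) *Let $\mathscr A$ be $\eta$-strongly monotone on $\mathcal H$ with $\omega(r)=o(r^{1/3})$, and use (15). Then every search terminates and $x_n\to p$ strongly. If $\mathscr A$ is also Lipschitz continuous, the convergence is R-linear.*

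*Proof* (i) This is the estimate of [1] and [10, Theorem 2], applied to a different test. Test (14) holds whenever $\tau\le\eta/L^2$, so $\tau_n\ge\tau_*$. Let $x=x_n$, $y=x_{n+1}$ and $\tau=\tau_n$. By Lemma 1, strong pseudo-monotonicity and (14),

$$\begin{aligned}\|x-y\|^2+\|y-p\|^2-\|x-p\|^2&\le2\tau\langle\mathscr Ax,p-y\rangle\\&\le-2\tau\eta\|y-p\|^2+2\sqrt{\tau\eta}\,\|x-y\|\,\|y-p\|\\&\le\|x-y\|^2-\tau\eta\|y-p\|^2.\end{aligned}$$

(ii) Let $\rho(x)=\operatorname{dist}(0,\mathscr Ax+N_{\mathscr C}(x))$. If $v\in\mathscr Ax+N_{\mathscr C}(x)$, then $\langle v,x-p\rangle\ge\eta\|x-p\|^2$ and $x=P_{\mathscr C}(x-\tau\mathscr Ax+\tau v)$. Also $g_\tau-\mathscr Ax\in N_{\mathscr C}(y_\tau)$. These facts give

$$\eta\|x-p\|\le\rho(x),\qquad\|g_\tau\|\le\rho(x),\qquad\rho(y_\tau)\le\|g_\tau-d_\tau\|.\tag{16}$$

Monotonicity of $N_{\mathscr C}$ yields $(1+l)\langle g_\tau,g_{l\tau}\rangle\ge\|g_\tau\|^2+l\|g_{l\tau}\|^2$. Consequently,

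$$l\|g_{l\tau}\|\le\|g_\tau\|\le\|g_{l\tau}\|,\qquad\|g_{l\tau}-g_\tau\|^2\le\|g_{l\tau}\|^2-\|g_\tau\|^2.\tag{17}$$

Moreover, $\langle d_\tau,g_\tau\rangle\ge\eta\tau\|g_\tau\|^2$. So if $x\ne p$ and $\tau$ passes (15), then

$$\rho(y_\tau)^2\le\|g_{l\tau}\|^2-\langle d_\tau,g_\tau\rangle\le(1-l^2\eta\tau)\|g_{l\tau}\|^2\le(1-l^2\eta\tau)\rho(x)^2.\tag{18}$$

It remains to control the rejected steps. Put $t_j=\gamma l^j$, and use the index $j$ in place of $t_j$.

**Claim.** There is a sequence $\zeta_j\to0$ with the following property. If $\rho(x)\le\rho(x_1)$ and $t_0,\dots,t_J$ are all rejected at $x$, then $\sqrt\eta\,\|g_J\|\le\zeta_J$.

Let $D_j=\|d_j\|$. By (16), $D_j\le\bar D:=\omega(\gamma\rho(x_1))$, which is finite because $\omega$ is subadditive. For $j\le J$, rejection and (17) give

$$\langle d_j,g_j\rangle<D_j^2,\qquad\|g_{j+1}-g_j\|<D_j.$$

Put $z=(1-l)x+ly_j$ and $u=(1-l)\mathscr Ax+l\mathscr Ay_j$. Then $\|y_{j+1}-z\|\le t_jD_j$. For any $e\in\mathcal H$, we average the monotonicity inequalities of $z+e$ against $x$ and $y_j$, as in the transportation formula of [16]. This gives

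$$\langle\mathscr A(z+e)-u,e\rangle\ge-l(1-l)t_j\langle d_j,g_j\rangle\ge-l(1-l)t_jD_j^2.$$

If the vector $\mathscr Ay_{j+1}-u=ld_j-d_{j+1}$ is nonzero, choose $e$ opposite to it with $\|e\|=2t_jD_j$. In either case we obtain

$$\|ld_j-d_{j+1}\|\le\tfrac12l(1-l)D_j+\omega(3t_jD_j).$$

Set

$$Z_j=\frac{D_j}{\sqrt{t_j}},\qquad\kappa=\frac{\sqrt l\,(3-l)}2<1,\qquad\epsilon_j=\frac1{\sqrt l}\sup_{0<r\le t_j\bar D}\frac{\omega(3r)}{r^{1/3}}\to0.$$

Since $(t_jD_j)^{1/3}=\sqrt{t_j}\,Z_j^{1/3}$, we get

$$Z_{j+1}\le\kappa Z_j+\epsilon_jZ_j^{1/3}\le(\kappa+\epsilon_j)Z_j+\epsilon_j.$$

Define $\zeta_0=\bar D/\sqrt\gamma$ and $\zeta_{j+1}=(\kappa+\epsilon_j)\zeta_j+\epsilon_j$. This sequence does not depend on $x$ and tends to zero. As $\eta t_J\|g_J\|^2\le D_J^2$, we have $\sqrt\eta\,\|g_J\|\le Z_J\le\zeta_J$. The claim is proved.

By (17), $\|g_J\|\ge\|g_0\|>0$ when $x\ne p$. So the claim and (18) show, by induction, that every search terminates and that $\rho(x_n)$ is nonincreasing. We distinguish two cases.

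*Case 1* The sequence $\{m_n\}$ is bounded. Then $\rho(x_n)\to0$ geometrically by (18). This case occurs when $\mathscr A$ is $L$-Lipschitz, since (15) then holds for all $\tau\le\eta/L^2$.

*Case 2* The sequence $\{m_n\}$ is unbounded. For $m_n\ge1$, (18), (17) and the claim give

$$\rho(x_{n+1})\le\|g_{m_n+1}\|\le l^{-2}\|g_{m_n-1}\|\le l^{-2}\eta^{-1/2}\zeta_{m_n-1}.$$

Hence $\rho(x_n)\to0$ again.

In both cases the conclusion follows from (16). □

## 4 Examples

We illustrate the scope of the theorems with three examples that can be evaluated in closed form.

**Example 1** Let $\mathscr Az=(\eta+\mathrm i)z$ on $\mathbb C$, so that $L^2=1+\eta^2$. A step $\tau$ multiplies $|z|^2$ by $1-2\eta\tau+L^2\tau^2$. Test (3) accepts exactly the steps $\tau\le\mu/L$. So if $\gamma,l,\mu$ are fixed and $\eta$ is small, the iterates diverge.

However, $K_x(0,t)=(1-\eta t)K_x(0,0)$, so the profile reveals $\eta$ and a different rule succeeds. By Theorem 3(ii), no family of strongly monotone linear operators on $\mathbb R^4$ could replace the operators of Theorem 1.

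**Example 2** On the profile of Theorem 2,

$$\|\mathscr Ay_\tau\|=\|\mathscr Ax\|=1,\qquad\|d_\tau\|^2=\frac{\tau}{2\gamma},\qquad\langle d_\tau,g_\tau\rangle=\frac{\tau}{4\gamma}.$$

Test (3) accepts exactly the trial steps $\tau\le2\gamma\mu^2$. Its search terminates, and the iterates cycle for the corresponding operator. Test (15) never accepts a step, and neither does any test that demands a strict decrease of the residual. Thus both kinds of failure in Definition 1 occur.

**Example 3** Theorems 1 and 2 also apply to some common rules with memory. Take any acceptance test that depends on $\tau$ and $K_x$. Let $s$ be the step it accepts on $K$ when backtracking from $\gamma$.

Suppose that later searches start from $\tau_{n-1}$, or from $\min\{\gamma,\tau_{n-1}/l\}$. On the orbit constructed for $s$, all of them return $s$. The same is true if the test also uses the maximum or a weighted mean of the residuals $\|\mathscr Ax_k\|$, $k\le n$, because these all equal $1$. So these warm-started and non-monotone searches fail as well.

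## 5 Conclusions

In this paper, we have shown how far a change of memoryless line-search rule can improve the single projection method of [10]. For strongly pseudo-monotone Lipschitz problems, knowledge of $\eta$ is enough for a Q-linear rate. Knowledge of $L$ alone is not enough even for convergence in $\mathbb R^4$. For strongly monotone operators on an infinite-dimensional Hilbert space, a rule without constants exists when $\omega(r)=o(r^{1/3})$, and none exists for the class $\omega(r)=O(r^{1/3})$.

The negative results concern deterministic rules with a bounded search interval. We have not settled the case of unbounded search intervals, nor whether Theorem 1 holds in dimensions two and three.

## References

1. Khanh, P.D., Vuong, P.T.: Modified projection method for strongly pseudomonotone variational inequalities. J. Global Optim. **58**, 341–350 (2014)
2. Khobotov, E.N.: Modification of the extra-gradient method for solving variational inequalities and certain optimization problems. USSR Comput. Math. Math. Phys. **27**, 120–127 (1987)
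3. Iusem, A.N.: An iterative algorithm for the variational inequality problem. Mat. Apl. Comput. **13**, 103–114 (1994)
4. Korpelevich, G.M.: An extragradient method for finding saddle points and for other problems. Ekonom. i Mat. Metody **12**, 747–756 (1976)
5. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)
6. Bello Cruz, J.Y., Nghia, T.T.A.: On the convergence of the forward–backward splitting method with linesearches. Optim. Methods Softw. **31**, 1209–1238 (2016)
7. Fukushima, M.: Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Math. Program. **53**, 99–110 (1992)
8. Alshahrani, M.: A variable-metric non-monotone line search method for mixed variational inequalities and equilibrium problems. arXiv:2606.22869 (2026)
9. Johnstone, P.R., Eckstein, J.: Single-forward-step projective splitting: exploiting cocoercivity. Comput. Optim. Appl. **78**, 125–166 (2021)
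10. Xie, Z., Wu, H., Liu, L.: Modified projection method and strong convergence theorem for solving variational inequality problems with non-Lipschitz operators. Numer. Algorithms (2024). https://doi.org/10.1007/s11075-024-01851-7
11. Goujaud, B., Dieuleveut, A., Taylor, A.: Counter-examples in first-order optimization: a constructive approach. IEEE Control Syst. Lett. **7**, 2485–2490 (2023)
12. Diao, R.: Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686 (2026)
13. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
14. Kirszbraun, M.D.: Über die zusammenziehende und Lipschitzsche Transformationen. Fund. Math. **22**, 77–108 (1934)
15. Minty, G.J.: On the extension of Lipschitz, Lipschitz–Hölder continuous, and monotone functions. Bull. Amer. Math. Soc. **76**, 334–339 (1970)
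16. Burachik, R.S., Sagastizábal, C.A., Svaiter, B.F.: ε-Enlargements of maximal monotone operators: theory and applications. In: Fukushima, M., Qi, L. (eds.) Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, pp. 25–43. Kluwer, Dordrecht (1999)
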